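# A short analysis of the coverage-based Box-Algorithm for optimization problems with three objective functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Box-Algorithm of Kuhn and Ruzika represents the nondominated set of a problem with three objectives up to a coverage error $\delta^C$. It needs a solver for its subproblems and an initial box, with longest edge $L$, that contains the nondominated set. A short proof of its correctness and of the iteration bound $\mathcal{O}((L/\delta^C)^{2\log_2 7})$ is given. The bound follows from a single inequality for the sum of the edge lengths of a box, which even yields the exponent $5$. A separate argument lowers the exponent to $\log_2 7$. This value is best possible for the basic algorithm, which does not delete dominated boxes.

## 1 Introduction

The subject of this article is the problem

$$(\text{MOP})\qquad \min\ (f_1(x),f_2(x),f_3(x))\quad\text{s. t. } x\in X\subseteq\mathbb{R}^n$$

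with $f=(f_1,f_2,f_3):X\to\mathbb{R}^3$ and outcome set $Y:=f(X)$.

**Definition 1:**
A point $z\in\mathbb{R}^3$ *dominates* $y\in\mathbb{R}^3$ if $z\neq y$ and $z_i\le y_i$ for $i=1,2,3$. The *nondominated set* $Y_N$ consists of the outcomes dominated by no other outcome. A finite set $Rep\subset\mathbb{R}^3$, called a *representation*, has *coverage error* at most $\delta^C$ if every $y\in Y_N$ satisfies $\|y-z\|_\infty\le\delta^C$ for some $z\in Rep$. ◇

A *box* is a set $B=[l_1,u_1]\times[l_2,u_2]\times[l_3,u_3]$ with edge lengths $d_i:=u_i-l_i\ge0$. Its size will be measured by

$$D(B):=\max\{d_1,d_2,d_3\}\qquad\text{and}\qquad s(B):=d_1+d_2+d_3 .$$

The coverage error goes back to Sayın (2000). Hamacher et al. (2007) compute representations for two objectives by subdividing rectangles, and they measure progress by area. Kuhn and Ruzika (2014) carry this method over to three objectives. Their main result, Theorem 9, states that the algorithm is correct and attains coverage error $\delta^C$ within $\mathcal{O}((L/\delta^C)^{2\log_2 7})$ iterations, where $L$ is the longest edge of the initial box. The algorithm is also treated in (Kuhn, 2015) and (Kuhn and Ruzika, 2017). All comparisons below refer to the 2014 report, the only version whose proof was consulted. We know of no different proof and of no smaller exponent in the literature.

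Later box methods include those of Dächert and Teichert (2020) and of Eichfelder and Warnow (2022). They stop once the *shortest* edge of every box is small, so their guarantee is of a different kind.

### Our Contribution

The proof of Kuhn and Ruzika follows the longest edge $D$, which need not decrease in an update step. They therefore arrange the boxes in a tree, and show by a case distinction over two consecutive steps that $D$ is halved every second level. They then bound the height of the tree and count its nodes.

We follow $s$ instead, which shrinks to at most two thirds of its value in *every* step. As a result, each iteration lowers the sum of $s(B)^5$ over the unprocessed boxes by at least a fixed amount. This gives termination and the iteration bound at once, without the tree, the two-step analysis or its case distinction. The argument works for every selection rule and improves the exponent from $2\log_2 7\approx5.61$ to $5$. No result of Kuhn and Ruzika is assumed.

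Both underlying ideas are classical. Counting steps by a decreasing weight is the potential method (see Tarjan, 1985). That bisecting longest edges shrinks the diagonal of a box is a standard tool in branch-and-bound (see Horst and Tuy, 1996).

Section 2 recalls the update step, and Section 3 contains the complete proof of the theorem. Section 4, which that proof does not need, shows that the exact worst-case exponent of the basic algorithm is $\log_2 7\approx2.81$.

## 2 Initial Box and Update Step

The construction in this section is that of Kuhn and Ruzika (2014), and so are the two standing assumptions:

- A box $B^0\supseteq Y_N$ is given. We put $L:=D(B^0)$.
- Every subproblem below is either infeasible or has an optimal solution, and a solver reports infeasibility or returns such a solution.

Let $B=[l_1,u_1]\times[l_2,u_2]\times[l_3,u_3]$ be the box to be updated. Unless its third edge is already a shortest one, renumber the coordinates cyclically for this step so that

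$$d_3\le\min\{d_1,d_2\}.\tag{1}$$

The midpoints $\varepsilon_i:=(l_i+u_i)/2$, $i=1,2$, cut $B$ into the four *quarters*

$$\begin{aligned}
Q_1&:=[l_1,\varepsilon_1]\times[l_2,\varepsilon_2]\times[l_3,u_3], &\quad Q_2&:=[\varepsilon_1,u_1]\times[l_2,\varepsilon_2]\times[l_3,u_3],\\
Q_3&:=[\varepsilon_1,u_1]\times[\varepsilon_2,u_2]\times[l_3,u_3], & Q_4&:=[l_1,\varepsilon_1]\times[\varepsilon_2,u_2]\times[l_3,u_3].
\end{aligned}$$

The subproblem belonging to $B$ is

$$(P_B)\qquad \operatorname{lex\,min}\ (f_3(x),f_2(x),f_1(x))\quad\text{s. t. } x\in X,\ f(x)\in Q_1 .$$

If $(P_B)$ is infeasible, the *successors* of $B$ are $Q_2$, $Q_3$ and $Q_4$. Otherwise, let $z\in Q_1$ be the optimal outcome. The successors are then

$$\begin{aligned}
B^1&:=[l_1,z_1]\times[z_2,\varepsilon_2]\times[z_3,u_3]\subseteq Q_1,\\
B^2&:=[l_1,\varepsilon_1]\times[l_2,z_2]\times[z_3,u_3]\subseteq Q_1,\\
B^3&:=[\varepsilon_1,u_1]\times[l_2,\varepsilon_2]\times[l_3,z_3]\subseteq Q_2,\\
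B^4&:=[\varepsilon_1,u_1]\times[l_2,z_2]\times[z_3,u_3]\subseteq Q_2,\\
B^5&:=[\varepsilon_1,u_1]\times[\varepsilon_2,u_2]\times[l_3,z_3]\subseteq Q_3,\\
B^6&:=[l_1,\varepsilon_1]\times[\varepsilon_2,u_2]\times[l_3,z_3]\subseteq Q_4,\\
B^7&:=[l_1,z_1]\times[\varepsilon_2,u_2]\times[z_3,u_3]\subseteq Q_4.
\end{aligned}\tag{2}$$

In both cases there are at most seven successors, and each lies in a quarter.

## 3 Properties of the Subdivision

An update loses no nondominated point, and it contracts $s$.

**Lemma 2:** *Every $y\in Y_N\cap B$ lies in a successor of $B$.*

**Proof:**
If $(P_B)$ is infeasible, then $y\notin Q_1$, so $y\in Q_2\cup Q_3\cup Q_4$. Otherwise, compare $y$ with $z$.

- If $y_3<z_3$, then $y\notin Q_1$ by optimality of $z$. Hence $y\in B^3\cup B^5\cup B^6$.
- If $y_3\ge z_3$ and $y_2\le z_2$, then $y\in B^2\cup B^4$.
- If $y_3\ge z_3$ and $y_2>z_2$, then $y_1<z_1$, because $z$ does not dominate $y$. Hence $y\in B^1\cup B^7$. □

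**Lemma 3:** *Every successor $B'$ of $B$ satisfies $s(B')\le\frac23\,s(B)$.*

**Proof:**
The box $B'$ lies in a quarter, and $d_3\le s(B)/3$ by (1). Thus

$$s(B')\le\frac{d_1}{2}+\frac{d_2}{2}+d_3=\frac{s(B)+d_3}{2}\le\frac23\,s(B).\qquad\square$$

Algorithm 1 repeats the update step until all boxes are small. In line 3, Kuhn and Ruzika select a box maximizing $D$. Here any choice is allowed.

---

**Algorithm 1** Box-Algorithm (Kuhn and Ruzika, 2014)

**Input:** (MOP), a box $B^0\supseteq Y_N$, and $\delta^C>0$

**Output:** A collection $\mathcal{B}$ of boxes and a set $Rep\subseteq Y$

1. Start with empty $S$, $\mathcal{B}$ and $Rep$. Put $B^0$ into $S$ if $D(B^0)>\delta^C$, and into $\mathcal{B}$ otherwise.
2. **while** $S\ne\emptyset$ **do**
3. &emsp; Remove a box $B$ from $S$.
4. &emsp; Solve $(P_B)$. If it is feasible, add its optimal outcome to $Rep$.
5. &emsp; Put each successor $B'$ of $B$ into $S$ if $D(B')>\delta^C$, and into $\mathcal{B}$ otherwise.

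---

As in the original, the final boxes receive their representative points in a *completion step*. For each $B\in\mathcal{B}$, the subproblem is solved with $B$ in place of $Q_1$. This either produces a point of $Y\cap B$, which is added to $Rep$, or shows that $Y\cap B=\emptyset$, in which case $B$ is discarded.

The following statement contains Theorem 9 of Kuhn and Ruzika (2014).

**Theorem 4:** *Under the assumptions of Section 2, Algorithm 1 stops after*

$$\mathcal{O}\Big(\big(L/\delta^C\big)^{5}\Big),\quad\text{and hence after}\quad\mathcal{O}\Big(\big(L/\delta^C\big)^{2\log_2 7}\Big),$$

*iterations. The boxes in $\mathcal{B}$ cover $Y_N$. The completion step provides a representative point in each of them that contains an outcome, and the resulting representation has coverage error at most $\delta^C$.*

**Proof:**
Consider the weight

$$W:=\sum_{B\in S}s(B)^5\ \ge 0 ,$$

which is at most $(3L)^5$ at the start. An iteration removes from $S$ a box $B$ with $s(B)\ge D(B)>\delta^C$. By Lemma 3, the boxes it inserts have total weight at most

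$$7\cdot\Big(\frac23\Big)^5s(B)^5=\frac{224}{243}\,s(B)^5 .$$

So every iteration lowers $W$ by more than $\frac{19}{243}(\delta^C)^5$, and there are at most $\frac{243}{19}(3L/\delta^C)^5$ iterations. The second bound follows because $5=\log_2 32<\log_2 49=2\log_2 7$ and no iteration takes place unless $L>\delta^C$.

By Lemma 2, the boxes in $S\cup\mathcal{B}$ cover $Y_N$ after every iteration. At termination, each $y\in Y_N$ therefore lies in some $B\in\mathcal{B}$. This box contains the outcome $y$, so the completion step adds a point $z\in B$ to $Rep$, and $\|y-z\|_\infty\le D(B)\le\delta^C$. □

**Remark 5:**

- The coverage estimate holds for any point $z\in B$. If representative points need not be outcomes, one may keep all boxes of $\mathcal{B}$ and take an arbitrary point from each.
- After $N$ iterations there are at most $6N+1$ boxes. Counting the subproblems of the completion step as well thus does not change the exponent.
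- Degenerate boxes and optimal outcomes on the boundary of $B$ need no special treatment. For the boundary case, Kuhn and Ruzika suggest adjusting the subdivision to avoid overlaps. The proof applies to every rule that covers $Y_N\cap B$ by at most seven boxes, each inside a quarter. ◇

## 4 The Exact Exponent

A weight that also involves the volume $\operatorname{Vol}(B)=d_1d_2d_3$ leads to the best possible exponent. Define

$$\Phi(B):=D(B)^3+56\operatorname{Vol}(B).$$

Inequality (3) in the next proof is Lemma 8 of Kuhn and Ruzika (2014). It is derived again for completeness.

**Lemma 6:** *The successors $B'$ of a box $B$ satisfy $\sum_{B'}\Phi(B')\le\frac78\,\Phi(B)$.*

**Proof:**
Each quarter has base area $a:=d_1d_2/4$. In (2), the boxes $B^3$, $B^5$ and $B^6$ have volume $a(z_3-l_3)$ each. Each of the three numbers $\operatorname{Vol}(B^1)+\operatorname{Vol}(B^2)$, $\operatorname{Vol}(B^4)$ and $\operatorname{Vol}(B^7)$ is at most $a(u_3-z_3)$. Hence

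$$\sum_{B'}\operatorname{Vol}(B')\le 3ad_3=\tfrac34\operatorname{Vol}(B),\tag{3}$$

which is also true if the successors are $Q_2$, $Q_3$ and $Q_4$.

A successor lies in a quarter, so $D(B')\le\max\{D(B)/2,\,d_3\}$. Since $d_3^3\le\operatorname{Vol}(B)$ by (1), we get $D(B')^3\le\frac18D(B)^3+\operatorname{Vol}(B)$. Together with (3), this gives

$$\sum_{B'}\Phi(B')\le\tfrac78D(B)^3+7\operatorname{Vol}(B)+42\operatorname{Vol}(B)=\tfrac78\,\Phi(B).\qquad\square$$

**Theorem 7:** *Under the assumptions of Section 2, Algorithm 1 stops after $\mathcal{O}\big((L/\delta^C)^{\log_2 7}\big)$ iterations.*

**Proof:**
Assume $L>\delta^C$ and put $k:=\lceil\log_2(L/\delta^C)\rceil$. Assign generation $0$ to $B^0$, and generation $j+1$ to the successors of a processed box of generation $j$. Let $n_j$ be the number of processed boxes of generation $j$. Clearly $n_j\le7^j$.

By Lemma 6, the values of $\Phi$ in generation $j$ sum to at most $(7/8)^j\,\Phi(B^0)\le57\,(7/8)^jL^3$. Every processed box has $\Phi(B)>(\delta^C)^3$, so also $n_j\le57\cdot8^k(7/8)^j$. Therefore

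$$\sum_{j\ge0}n_j\le\sum_{j<k}7^j+57\cdot8^k\sum_{j\ge k}\Big(\frac78\Big)^j\le457\cdot7^k ,$$

and $7^k<7\,(L/\delta^C)^{\log_2 7}$. □

A long, thin initial box shows that the exponent cannot be lowered further.

**Proposition 8:** *For every integer $k\ge1$ there are a problem with finite $X$ and an initial box with $L=2^k$ for which Algorithm 1 with $\delta^C=1$ performs exactly $(7^k-1)/6$ iterations.*

**Proof:**
Let $\mathcal{T}_0$ consist of $B^0:=[0,2^k]\times[0,1]\times[0,2^{-k}]$. For $j<k$ and $B\in\mathcal{T}_j$, define the interior point

$$z(B):=\Big(l_1+\frac{d_1}{2},\ l_2+\frac{d_2}{4},\ l_3+\frac{d_3}{2}\Big)\in Q_1 .$$

Call the seven boxes (2) formed with $z=z(B)$ the *parts* of $B$, and let $\mathcal{T}_{j+1}$ consist of all parts of boxes in $\mathcal{T}_j$. The parts of $B$ have pairwise disjoint interiors. Their edge lengths are $(d_1/2,d_2/2,d_3/2)$ or $(d_1/2,d_2/4,d_3/2)$. So $\mathcal{T}_j$ has $7^j$ members, each with

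$$d_1=2^{k-j},\qquad 4^{-j}\le d_2\le1,\qquad d_3=2^{-k-j}.$$

For $j<k$ we have $d_3<d_2\le1<d_1$, so that $D(B)>\delta^C$ and no renumbering occurs. For $j=k$ we have $D(B)=\delta^C$.

Let $f$ be the identity on $X:=\{z(B):B\in\mathcal{T}\}$, where $\mathcal{T}:=\mathcal{T}_0\cup\dots\cup\mathcal{T}_{k-1}$. It suffices to show that $z(B)$ is the optimal outcome of $(P_B)$ for every $B\in\mathcal{T}$. The algorithm then processes exactly the $(7^k-1)/6$ boxes of $\mathcal{T}$.

Fix $B\in\mathcal{T}$, and suppose that $y=z(A)$ with $A\in\mathcal{T}\setminus\{B\}$ lies in the quarter $Q_1$ of $B$. We show $y_3>z_3(B)$. Since $y$ is interior to $A$ and $B$ is full-dimensional, the interiors of $A$ and $B$ meet. By construction, one of the two boxes is then contained in a part of the other.

*Case 1: $A$ lies in a part of $B$.* Then $y$ is interior to that part. Only the interiors of $B^1$ and $B^2$ meet $Q_1$, so $y_3>z_3(B)$.

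*Case 2: $B$ lies in a part of $A$.* By (2), the upper corner of every part of $A$ agrees with $z(A)=y$ in at least one coordinate. The upper corner $u$ of $B$ thus satisfies $u_i\le y_i$ for some $i$. As $y\in Q_1$ gives $y_1<u_1$ and $y_2<u_2$, it follows that $y_3\ge u_3>z_3(B)$. □

In these instances every optimal outcome is interior to the current box, so the boundary adjustments mentioned in Remark 5 never apply.

## 5 Conclusion and Future Research

The iteration bound of Kuhn and Ruzika follows from the contraction of the edge sum by the factor $2/3$ and the inequality $7\cdot(2/3)^5<1$. A weight combining the longest edge with the volume, together with a matching family of instances, identifies $\log_2 7$ as the worst-case exponent of Algorithm 1.

Kuhn and Ruzika (2014, Section 6.1) also propose deleting boxes that are dominated by points found elsewhere. Such deletions only remove weight, so the upper bounds on the number of iterations remain valid. Proposition 8 does not cover this variant, and its exact exponent is not determined here.
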